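# Memorization With Neural Nets: The Price of a Non-Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $N$ points in the Euclidean unit ball that form two classes at distance $\delta$ can be interpolated by a threshold network with $\mathcal O(\delta^{-1}\log N)$ Gaussian neurons in its first layer, in every input dimension. We determine what happens when the Euclidean norm is replaced by an arbitrary norm. To each normed space we attach an index $h$ and prove that the best random hyperplane separates points at distance $\delta$ with worst-case probability $\delta/h$, up to absolute constants. The optimum is always attained, up to a constant, by $1/2$-stable weights and a uniform bias. As a consequence, $\mathcal O(h\delta^{-1}\log N)$ first-layer neurons suffice. On a data set of polynomial size, $\Omega(h\delta^{-1})$ are necessary, even for trained networks of any depth. We compute $h$ for classical norms and compare it sharply with the distortion of linear embeddings. We also give a sample-independent interpolation theorem for mutual coverings in every norm.

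## 1 Introduction

How large must a neural network be to fit its training data? Most quantitative answers assume that the inputs are bounded and that differently labeled inputs are not too close. For threshold networks these assumptions govern the first layer. That layer cuts the input space by hyperplanes, and two points that land in the same cell can never be told apart again.

Dirksen, Finke and Genzel (2024) built an instance-specific theory on this observation. Their algorithm draws hyperplanes with Gaussian directions and uniform shifts. It then spends at most one second-layer neuron on each ball of a *mutual covering* of the data. The resulting widths depend on the geometry of the two classes, and the input dimension plays no role.

All distances in that theory are Euclidean. Its authors doubt that Euclidean balls suit image data, and they suggest trying other coverings. There are many candidates: pixel ranges suggest $\ell_\infty$, histograms suggest $\ell_1$, and small displacements suggest the earth mover's distance. This raises a question that does not seem to have been asked. *What does a change of norm cost, and which distribution of weights makes the cost smallest?* In this paper we answer it for all norms.

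### 1.1 Summary of Results

Let $X=(\mathbb R^d,\|\cdot\|)$ be a normed space with unit ball $B$ and unit sphere $S$. A hyperplane $H[w,b]$ *separates* $x$ and $y$ if exactly one of $\langle w,x\rangle+b$ and $\langle w,y\rangle+b$ is positive.

**Definition 1 (Separation probability).** Set
$$\pi_X(\delta)=\sup\ \inf\big\{\mathbb P(H[w,b]\text{ separates }x\text{ and }y):\ x,y\in B,\ \|x-y\|\ge\delta\big\},$$
where the supremum is over all joint distributions of $(w,b)$.

We show that this function is determined by one number, whose definition involves no biases, probabilities or $\delta$.

**Definition 2 (Hyperplane index).** The index $h=h(X)$ is the infimum of all $K>0$ for which there are finitely many vectors $a_j\in\mathbb R^d$ such that, for all $x\in B$ and $v\in S$,
$$\sum_j|\langle a_j,x\rangle|^{1/2}\le1\qquad\text{and}\qquad\sum_j\frac{|\langle a_j,v\rangle|}{(|\langle a_j,x\rangle|+|\langle a_j,v\rangle|)^{1/2}}\ge\frac1K.\tag{1}$$
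Here $0/0=0$.

We compare $h$ with classical invariants. For $1/2\le\alpha\le2$, the *$L_\alpha$-distortion* $\kappa_\alpha$ is the infimum of all $K$ for which there are finitely many vectors $a_j$ with
$$\|x\|\le\Big(\sum_j|\langle a_j,x\rangle|^\alpha\Big)^{1/\alpha}\le K\|x\|\qquad\text{for all }x.\tag{2}$$
We write $\kappa=\kappa_{1/2}$. Since $L_\beta$ embeds isometrically into $L_\alpha$ for $\alpha\le\beta\le2$, John's theorem gives
$$1\le\kappa\le\kappa_\alpha\le\kappa_2\le\sqrt d.$$
A linear change of variables transfers the Euclidean width bound to $X$ at the cost of a factor $\kappa_2$. The true cost is $h$.

**Theorem 3 (Informal).** *For every norm, $\pi_X(\delta)\simeq\delta/h$. Any two classes in $B$ at distance at least $\delta$, with $N$ points in total, are interpolated by a three-layer threshold network with $\mathcal O(h\delta^{-1}\log N)$ random first-layer neurons. For some such classes with $N\lesssim d^2/\delta$, every interpolating threshold network has $\Omega(h\delta^{-1})$ first-layer neurons. Moreover,*
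$$\kappa/\log(e\kappa)\lesssim h\lesssim\kappa,$$
*and both ends of this range are attained.*

The table lists orders of magnitude for several norms.

| Norm | True cost $h$ | Euclidean cost $\kappa_2$ |
|---|---|---|
| $\ell_q^d$, $1\le q\le2$ | $1$ | $d^{1/q-1/2}$ |
| $\ell_q^d$, $2\le q\le\infty$ | $d^{1/2-1/q}$ | $d^{1/2-1/q}$ |
| Schatten $q$-norm, $m\times m$ matrices | $m^{\lvert 1/2-1/q\rvert}$ | $m^{\lvert 1/2-1/q\rvert}$ |
| Earth mover's norm, $m\times m$ images | $\lesssim\log m$ | $m$ |
| Maximal row sum, $m\times m$ matrices | $m/\log m$ | $m$ |

For $\ell_\infty$ and the nuclear norm, a polynomial loss in the dimension is unavoidable even with training. For $\ell_1$ and the earth mover's norm, heavy-tailed weights remove the polynomial loss, and we show that no Gaussian weights can. In the last row, hyperplanes do strictly better than any embedding (2) would predict.

### 1.2 Organization

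Section 2 describes the construction and states the results formally. Section 3 contains the proofs. Section 4 treats the norms in the table, and Section 5 concludes.

### 1.3 Related Works

**Memorization capacity.** Baum (1988) bounded the first-layer width from below by counting the pairs that one hyperplane can separate. Our lower bound uses the same principle. For points separated in the Euclidean norm, Vershynin (2020) and Rajput et al. (2021) obtained dimension-free bounds on the number of neurons. The latter work uses a first layer of width $\mathcal O(\delta^{-1}\log N)$ and proves a lower bound $\widetilde\Omega(\delta^{-1/2})$ on the sphere. Kim, Moon and Yun (2025) treat $\ell_q$ norms for a different problem, in which a ReLU network must be constant on a full ball around each sample.

**Instance-specific bounds.** Mutual coverings were introduced by Dirksen, Genzel, Jacques and Stollenwerk (2022). We take the three-layer architecture and the forward selection of centers from Dirksen, Finke and Genzel (2024). Dirksen, Finke and Geuchen (2026) extend that method to Euclidean distances modulo a finite orthogonal group. These works do not consider general norms.

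**Random hyperplane tessellations.** The Euclidean theory was developed by Plan and Vershynin (2014), Dirksen and Mendelson (2021), and Dirksen, Mendelson and Stollenwerk (2022). O'Neil (1971) showed that a hyperplane cuts an $\mathcal O(d^{-1/2})$ fraction of the edges of a cube, which anticipates our entry for $\ell_\infty$. Stable projections are a standard tool for sketching and hashing (Indyk, 2006; Datar et al., 2004; Li, Samorodnitsky and Hopcroft, 2013), and they already suggest an upper bound in terms of $\kappa$. Our main contributions are the converse and the exact invariant.

**Sketching and embeddings.** The closest result in spirit is due to Andoni, Krauthgamer and Razenshteyn (2018). They show that a norm with an $s$-bit sketch of approximation factor $D$ embeds into $\ell_{1-\varepsilon}$ with distortion $\mathcal O(sD/\varepsilon)$. A sketch must distinguish near pairs from far pairs in the whole space. Definition 1 concerns only far pairs in a ball, and arbitrary random cuts would separate each of these with probability $1/2$. Our obstruction therefore comes from the flatness of the cuts.

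We borrow two devices from Banach space theory. One is the separation argument behind the embedding criterion of Lindenstrauss and Pełczyński (1968). The other is the boundedness of stable sums of index below one, as used by Maurey (1974).

### 1.4 Setup and Notation

The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants. In a hypothesis, the hidden constant is taken sufficiently large. We write $\mathrm d(\cdot,\cdot)$ for distance in the norm of $X$. The classes $\mathcal X^-,\mathcal X^+$ are finite and nonempty, and $N$ is their total size. They are *$\delta$-separated* if $\mathrm d(\mathcal X^-,\mathcal X^+)\ge\delta$. A function *interpolates* them if it equals $\pm1$ on $\mathcal X^\pm$.

Let $\mathrm{Thres}(t)=\mathbb 1[t>0]$ and $\operatorname{sign}(0)=1$. A first layer of width $n$ is a map
$$\Phi(x)=\big(\mathrm{Thres}(\langle w_i,x\rangle+b_i)\big)_{i=1}^n.$$
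A threshold network sees its input only through its first layer.

An *$\alpha$-stable variable* has characteristic function $e^{-|t|^\alpha}$. If the $\xi_j$ are independent copies of such a variable, then $\sum_jc_j\xi_j$ has the law of $(\sum_j|c_j|^\alpha)^{1/\alpha}\xi_1$.

## 2 Interpolation Algorithm and Main Results

We begin with the first layer. For data in $RB$, choose vectors satisfying (1) with $K=2h$, and draw
$$w=\sum_j\xi_ja_j,\qquad b\sim\mathrm{Unif}([-4100R,4100R]).\tag{3}$$
Here the $\xi_j$ are $1/2$-stable and all variables are independent. This one distribution is optimal at all scales.

**Theorem 4 (Optimal random hyperplanes).** *The hyperplane (3) separates any $x,y\in RB$ with probability $\gtrsim\|x-y\|/(hR)$. Moreover,*
$$\pi_X(\delta)\simeq\delta/h\qquad\text{for all }0<\delta\le1/12.$$

The upper estimate on $\pi_X$ comes from a random segment that every hyperplane is unlikely to cross. Alternating labels along samples of this segment give a data set that is also hard for trained networks.

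**Theorem 5 (Width of the first layer).**

*(a) Let $\mathcal X^-,\mathcal X^+\subset RB$ be $\delta$-separated and let $0<\eta<1$. Draw $n\gtrsim hR\delta^{-1}\log(N/\eta)$ independent hyperplanes from (3). With probability at least $1-\eta$, they form the first layer of an interpolating three-layer threshold network.*

*(b) For every $0<\delta\le1/12$ there are $N\lesssim d\,h\log(eh)/\delta$ labeled points in $B$, with all pairwise distances at least $\delta$, that have the following property. If $G\circ\Phi$ interpolates them, where $G$ is any function and $\Phi$ is any first layer, then $\Phi$ has width $\gtrsim h/\delta$.*

Next we locate the index among the classical invariants.

**Theorem 6 (Comparison with distortion).** *Every normed space satisfies $h\ge1$ and*
$$\frac{\kappa}{\log(e\kappa)}\lesssim h\le2\kappa.$$
*Each of these two bounds is attained, up to constants, by a sequence of spaces with $\kappa\to\infty$.*

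Gaussian weights are instead governed by $\kappa_2$, whatever their covariance and bias.

**Proposition 7 (Gaussian weights).** *Let $w$ be a centered Gaussian vector and let $b$ be any random variable, possibly dependent on $w$. For $0<\delta\le1/12$, some pair in $B$ at distance $\delta$ is separated by $H[w,b]$ with probability $\lesssim\delta\log(e\kappa_2)/\kappa_2$.*

We now turn to bounds that do not depend on $N$. Dirksen, Finke and Genzel connect the neuron of a center $c$ to all first-layer neurons that are off at $c$. We connect it only to a few neurons whose pre-activation at $c$ lies in a window just below zero. With constant probability such a neuron is on at a given far point, and it is rarely on at a given near point. Put $\theta_0=1/9000$.

**Algorithm 1 (Interpolation in a normed space).**

*Input:* disjoint classes $\mathcal X^\pm\subset RB$; vectors $a_j$ satisfying (2) for some $\alpha\in[1/2,2]$ and $K$; integers $n$ and $k$.

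1. Set $\mathcal U=\mathcal X^-$. While $\mathcal U\neq\emptyset$, select a center $c\in\mathcal U$, set $\Delta_c=\mathrm d(c,\mathcal X^+)$, and delete from $\mathcal U$ all points within distance $\theta_0\Delta_c/K$ of $c$.
2. Form $\Phi$ from $n$ independent copies of $(w,b)$. Here $w=\sum_j\xi_ja_j$ with independent $\alpha$-stable $\xi_j$, and $b$ is independent and uniform on $[-\lambda,\lambda]$ with $\lambda=7200KR$.
3. For each center $c$, let $I_c$ consist of the first $k$ indices $i$ with
$$-\Delta_c/20<\langle w_i,c\rangle+b_i\le-\Delta_c/40.$$
Report failure if there are fewer than $k$. Define $\hat\varphi_c(z)=\mathrm{Thres}\big(k/4-\sum_{i\in I_c}z_i\big)$.
4. Return $F(x)=\operatorname{sign}\big(-\sum_c\hat\varphi_c(\Phi(x))\big)$.

Let $V$ be the largest width of a first layer that maps $\mathcal X^-\cup\mathcal X^+$ onto $\{0,1\}^V$.

**Theorem 8 (Size of the interpolating net).** *Let $\mathcal X^-,\mathcal X^+\subset RB$ be $\delta$-separated. Suppose that $\mathcal X^-$ is covered by $M^-$ balls of $X$ with centers $c_\ell$ and radii*
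$$r_\ell\le\frac{\theta_0}{3K}\,\mathrm d(c_\ell,\mathcal X^+).$$
*Let $k\gtrsim V+\log(2M^-/\eta)$ and $n\gtrsim KR\delta^{-1}k$. With probability at least $1-\eta$, Algorithm 1 returns an interpolating network. Its second layer has at most $M^-$ neurons, each with $k$ nonzero weights.*

**Remark 9.** By Theorem 6 we may take $K\lesssim h\log(eh)$. Counting cells of hyperplane arrangements gives three bounds on $V$:

- always $V\le\log_2N$;
- $V\le s$ for data in an $s$-dimensional affine subspace;
- $V\lesssim s\log(ed/s)$ for $s$-sparse data.

In the Euclidean case $K=1$. Compared with Dirksen, Finke and Genzel (2024), the radius condition then loses its logarithm, and a second-layer neuron needs only $k$ of the $n$ inputs. In return, $V$ replaces their Gaussian mean width term, which can be smaller.

Finally, the radii cannot be much larger if one sparse neuron is to handle each ball.

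**Proposition 10.** *For $0<\theta\le1/4$ there are classes with $0\in\mathcal X^-\subset\theta B$, $\mathcal X^+\subset B$, $\mathrm d(0,\mathcal X^+)\ge1/2$ and $N\lesssim d^2$, such that every interpolating function of a first layer depends on at least $\theta h/192$ of its neurons.*

In this example $V\lesssim\log(ed)$. The conclusion of Theorem 8 therefore fails once the ratio of radius to distance exceeds a large multiple of $\log(ed)/h$.

## 3 Proofs

### 3.1 Preliminaries

**Lemma 11.** *Let $\xi,\xi_1,\xi_2,\dots$ be independent $\alpha$-stable variables with $1/2\le\alpha\le2$.*

1. *The density of $\xi$ is at most $1$, and $\mathbb P(|\xi|>t)\le3t^{-1/2}$ for $t>0$.*
2. *If $\alpha<1$, $c_j\ge0$ and $\sum_jc_j^\alpha\le1$, then $\sum_jc_j|\xi_j|\le256/(1-\alpha)$ with probability at least $1/2$.*
3. *If $\alpha=1/2$, then $\mathbb P(t\le|\xi|\le2t)\gtrsim t^{-1/2}$ for $t\ge1/2$.*

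*Proof.* Fourier inversion bounds the density by $\Gamma(1+1/\alpha)/\pi\le2/\pi$. The truncation inequality for characteristic functions gives
$$\mathbb P(|\xi|>t)\le\frac t2\int_{-2/t}^{2/t}(1-e^{-|u|^\alpha})\,du\le2(2/t)^\alpha.$$
This proves part 1 for $t\ge2$, and the bound is trivial for $t<2$.

In part 2, the same inequality gives $\sum_j\mathbb P(c_j|\xi_j|>t)\le4t^{-\alpha}$. Hence some term exceeds $256$ with probability at most $1/4$. Also,
$$\mathbb E\sum_j\min\{c_j|\xi_j|,256\}\le\int_0^{256}4t^{-\alpha}dt\le\frac{64}{1-\alpha}.$$
Markov's inequality finishes part 2.

Part 3 follows from two standard facts (Samorodnitsky and Taqqu, 1994). The variable $\xi$ has a continuous density and full support, and $t^{1/2}\,\mathbb P(|\xi|>t)$ has a positive finite limit as $t\to\infty$. ∎

We also use two cases of the uniform convergence theorem of Li, Long and Srinivasan (2001).

**Lemma 12.** *Consider a family of events of VC dimension at most $D\ge1$, and $T$ independent samples. Each of the following holds with probability at least $1-\eta$.*

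1. *If $T\gtrsim D+\log(1/\eta)$, every empirical frequency is within $1/10$ of the corresponding probability.*
2. *If $0<p\le1$ and $T\gtrsim p^{-1}(D\log(e/p)+\log(1/\eta))$, every event of probability at most $p$ contains at most $2pT$ samples.*

The sets $\{(x,y):H\text{ separates }x\text{ and }y\}$, indexed by hyperplanes $H$, have VC dimension $\lesssim d$. Indeed, on $s\ge d$ pairs, half-spaces induce at most $(2es/(d+1))^{d+1}$ patterns.

For $\delta\le1/12$ put $J=\lfloor1/(3\delta)\rfloor$, so that $J\ge1/(4\delta)$. The *chain* of a segment $[y,y+v/3]$ with $v\in S$ consists of the points $y+j\delta v$ for $0\le j\le J$. An affine function is monotone along a segment. This gives the following observation.

> (∗) A hyperplane separates at most one of the $J$ consecutive pairs of a chain, and it does so only if it separates the endpoints of the segment.

### 3.2 Proof of Theorem 4

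**The stable hyperplane.** By scaling, assume $R=1$. Fix distinct $x,y\in B$, and put $\Delta=\|y-x\|\le2$ and $v=(y-x)/\Delta$. Write
$$v_j=\langle a_j,v\rangle,\qquad s_j=|\langle a_j,x\rangle|+|v_j|,\qquad Z=\sum_js_j|\xi_j|,$$
and discard the indices with $s_j=0$. By (1), $s_j\le2$ and $\sum_js_j^{1/2}\le2$. Lemma 11(2) with $c_j=s_j/4$ gives $\mathbb P(Z\le2048)\ge1/2$.

Let $L=2050$. If $Z\le L$, then $\langle w,x\rangle$ and $\langle w,y\rangle$ both lie in $[-2L,2L]$, which is the range of $b$. Therefore
$$\mathbb P(H[w,b]\text{ separates }x\text{ and }y)\ge\frac{\Delta}{4L}\,\mathbb E\big[|\langle w,v\rangle|\,\mathbb 1_{Z\le L}\big].\tag{4}$$

Condition on the moduli $|\xi_j|$. The signs remain independent and uniform, so the conditional mean of $|\langle w,v\rangle|$ is at least $\max_j|\xi_jv_j|$. When $Z\le L$, the set $I=\{j:s_j|\xi_j|\ge1\}$ has at most $L$ elements. In that case
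$$\max_j|\xi_jv_j|\ge\frac1L\sum_{j\in I}\frac{|v_j|}{s_j}.$$
By independence and Lemma 11(3),
$$\mathbb P(j\in I,\ Z\le L)\ge\mathbb P(1\le s_j|\xi_j|\le2)\;\mathbb P(Z-s_j|\xi_j|\le2048)\gtrsim s_j^{1/2}.$$
The expectation in (4) is thus $\gtrsim\sum_j|v_j|s_j^{-1/2}\ge1/(2h)$. This proves the first assertion, and hence $\pi_X(\delta)\gtrsim\delta/h$.

**The converse.** We construct a random segment that every hyperplane is unlikely to cross.

**Definition 13.** A random pair $(z,v)\in B\times S$ is *$p$-evasive* if, for every hyperplane $H$ and every $t\ge1$,
$$\mathbb P(H\text{ separates }z\text{ and }z+tv)\le tp.$$

Given $v$, separation forces $\langle w,z\rangle$ into an interval of length $t|\langle w,v\rangle|$. We will therefore verify evasiveness by bounding the conditional density of $\langle w,z\rangle$. The case $w=0$ is trivial.

**Lemma 14.** *Let $\mathcal F$ and $\mathcal G$ be nonempty compact families of nonnegative continuous functions on the Euclidean unit sphere, extended homogeneously with degree $\alpha>0$. Suppose that the members of $\mathcal F$ have no common zero on the sphere. For each $K>0$, at least one of the following holds.*

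1. *There are convex combinations $\bar f$ of $\mathcal F$ and $\bar g$ of $\mathcal G$ with $K\bar g(w)<\bar f(w)$ for all $w\neq0$.*
2. *For every $K'>K$ there are finitely many $a_j$ with $\sum_jf(a_j)\le1\le K'\sum_jg(a_j)$ for all $f\in\mathcal F$ and $g\in\mathcal G$.*

*Proof.* If the first alternative fails, the convex set $K\operatorname{conv}\mathcal G-\operatorname{conv}\mathcal F$ misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on the sphere with $K\int g\,d\mu\ge\int f\,d\mu$ for all $f$ and $g$. The number $s=\max_f\int f\,d\mu$ is positive, since some $f$ is positive at a point of the support of $\mu$.

By equicontinuity, we can replace $\mu$ by a finitely supported measure while changing all these integrals by at most $\varepsilon$. Divide this measure by $s+\varepsilon$, and absorb its masses into the support points by homogeneity. For small $\varepsilon$ we obtain the second alternative. ∎

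**Lemma 15.** *Let $1/2\le\alpha<1$ and $\bar f(w)=\sum_i\rho_i|\langle w,x_i\rangle|^\alpha$, where $x_i\in B$ and $(\rho_i)$ is a finite probability vector. There is a random $z\in B$ such that, whenever $\bar f(w)>0$, the density of $\langle w,z\rangle$ is at most*
$$\frac{512}{1-\alpha}\,\bar f(w)^{-1/\alpha}.$$

*Proof.* With independent $\alpha$-stable $\xi_i$, let
$$z_0=\frac{1-\alpha}{256}\sum_i\rho_i^{1/\alpha}\xi_ix_i.$$
Then $\langle w,z_0\rangle$ has the law of $\frac{1-\alpha}{256}\bar f(w)^{1/\alpha}\xi_1$, whose density is bounded by Lemma 11(1). Lemma 11(2) gives $\mathbb P(z_0\in B)\ge1/2$. Conditioning on this event at most doubles the density. ∎

The next lemma is the key step.

**Lemma 16.** *Every normed space has a $(128/h)$-evasive pair.*

*Proof.* Apply Lemma 14 with $\alpha=1/2$ and $K=h/2$ to the families
$$f_x(w)=|\langle w,x\rangle|^{1/2},\qquad g_{x,v}(w)=\frac{|\langle w,v\rangle|}{(|\langle w,x\rangle|+|\langle w,v\rangle|)^{1/2}},$$
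where $x\in B$ and $v\in S$. Both families are compact, because the functions are jointly continuous in $(w,x,v)$. The second alternative contradicts Definition 2. We thus obtain $\bar f$ and a finitely supported random pair $(x,v)$ with
$$\mathbb E\,g_{x,v}(w)<2\bar f(w)/h\qquad\text{for all }w\ne0.$$

Take $z'$ from Lemma 15 and take $s$ uniform on $[-1,1]$, with $z'$, $s$ and $(x,v)$ independent. Put $z=(z'+sx)/2\in B$.

Fix $H[w,b]$ and $t\ge1$, and condition on $(x,v)$. Write $A=|\langle w,x\rangle|$ and $D=|\langle w,v\rangle|$. Let $P$ be the conditional probability that $H[w,b]$ separates $z$ and $z+tv$. If $D=0$, then $P=0$. Otherwise, the randomness of $z'$ and that of $s$ give, respectively,
$$P\le\frac{2048\,tD}{\bar f(w)^2}\qquad\text{and}\qquad P\le\min\Big\{1,\frac{tD}{A}\Big\}\le\frac{2tD}{A+D}.$$
Taking the geometric mean yields $P\le64\,t\,g_{x,v}(w)/\bar f(w)$. Averaging over $(x,v)$ gives $128t/h$. ∎

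Now let $(z,v)$ be any $p$-evasive pair, and let $H$ be an independent random hyperplane. The chain of $[z/3,(z+v)/3]$ lies in $B$. By (∗), the expected number of its consecutive pairs that $H$ separates is at most $p$. Hence $\pi_X(\delta)\le p/J\le4\delta p$, and Lemma 16 completes the proof of Theorem 4. ∎

Combining the last estimate with $\pi_X(\delta)\gtrsim\delta/h$ gives a criterion that we use below:
$$\text{if a }p\text{-evasive pair exists, then }h\gtrsim1/p.\tag{5}$$

### 3.3 Proof of Theorem 6

Taking $x=0$ in the second condition of (1), and applying the first condition to $v$, shows that $h\ge1$.

Suppose that (2) holds with $\alpha=1/2$, and divide each $a_j$ by $K$. The first condition of (1) then holds. In the notation of Section 3.2, the Cauchy–Schwarz inequality gives
$$\frac1K\le\Big(\sum_j|v_j|^{1/2}\Big)^2\le\Big(\sum_j\frac{|v_j|}{s_j^{1/2}}\Big)\Big(\sum_js_j^{1/2}\Big)\le2\sum_j\frac{|v_j|}{s_j^{1/2}}.$$
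Hence $h\le2\kappa$. In particular, $h\le2\sqrt d$.

For the lower bound, define $\alpha\in[1/2,1)$ by $1-\alpha=1/(2\log(e\kappa))$. Apply Lemma 14 with
$$\mathcal F=\mathcal G=\{|\langle\cdot,x\rangle|^\alpha:x\in S\},\qquad K=(\kappa/2)^\alpha.$$
The second alternative would give $\kappa_\alpha\le\kappa/2$, which is false. So there are $\bar f$ and a random $v\in S$ with $\mathbb E|\langle w,v\rangle|^\alpha<(2/\kappa)^\alpha\bar f(w)$ for all $w\neq0$.

Take $z$ from Lemma 15, independent of $v$, and put $\Lambda=1024\log(e\kappa)$. Since $\min\{1,u\}\le u^\alpha$, a hyperplane $H[w,b]$ separates $z$ and $z+tv$ with probability at most
$$\mathbb E\min\Big\{1,\frac{\Lambda t|\langle w,v\rangle|}{\bar f(w)^{1/\alpha}}\Big\}\le\Big(\frac{2\Lambda t}{\kappa}\Big)^\alpha\le\frac{2\sqrt e\,\Lambda t}{\kappa}.$$
The last step uses $\kappa^{1-\alpha}\le\sqrt e$. Now (5) gives $h\gtrsim\kappa/\log(e\kappa)$. Sharpness of the two bounds is shown in Sections 4.1 and 4.4. ∎

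### 3.4 Proof of Theorem 5

(a) The law (3) is invariant under $(w,b)\mapsto(-w,-b)$, and $b$ has a density. By Theorem 4, a given neuron is therefore off at $x^-$ and on at $x^+$ with probability $\gtrsim\delta/(hR)$. A union bound shows that, with probability at least $1-\eta$, every pair $(x^-,x^+)\in\mathcal X^-\times\mathcal X^+$ has such a neuron.

We complete the network as in Dirksen, Finke and Genzel (2024). For each $x^-$, take a threshold neuron that fires exactly when all first-layer neurons that are off at $x^-$ are off. It fires at $x^-$ and nowhere on $\mathcal X^+$. The output is $-1$ if one of these neurons fires, and $+1$ otherwise.

(b) A single chain with alternating labels needs $J\ge1/(4\delta)$ hyperplanes, by (∗). This settles the claim when $h$ is below any fixed absolute constant. We may therefore assume that $p=128/h\le1/2$. Since $h\le2\sqrt d$, we may also assume that $d$ is large.

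Let $(z,v)$ be $p$-evasive. Let $u$ be independent and uniform on $B$, and put $y=(u+z)/3$. The segment $[y,y+v/3]$ lies in $B$. Conditioning on $u$ shows that every hyperplane separates its endpoints with probability at most $p$. Draw
$$T\simeq d\,p^{-1}\log(e/p)\lesssim d^2$$
independent copies of this segment. By Lemma 12(2), with probability at least $3/4$, no hyperplane separates the endpoints of more than $2pT$ of them.

We next check that the segments are far apart. Each segment is within distance $1/24$ of the set of midpoints of its four quarters. If two segments are at distance less than $1/12$, one of the $16$ pairs of midpoints is at distance less than $1/6$. Given all other variables, this confines the vector $u$ of the first segment to a ball of radius $1/2$, which has probability at most $2^{-d}$. For large $d$ we have $16T^22^{-d}\le1/4$. So there is a sample that satisfies the crossing bound and whose segments are at mutual distance at least $1/12$.

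Label the chain of each segment alternately. This gives $T(J+1)\lesssim d\,h\log(eh)/\delta$ points with pairwise distances at least $\delta$. An interpolating network must separate all $TJ$ consecutive pairs in its first layer. By (∗), each neuron separates at most $2pT$ of them. The width is therefore at least $J/(2p)\ge h/(1024\delta)$. ∎

### 3.5 Proof of Proposition 7

Assume that $w$ is not identically zero. Let $x\in S$ maximize, and let $v\in S$ minimize, the standard deviation of $\langle w,\cdot\rangle$ on $S$. By definition of $\kappa_2$, the ratio of the minimum to the maximum is at most $1/\kappa_2$. Gaussian regression shows that $\langle w,v\rangle/\langle w,x\rangle$ has the law of $\beta+\gamma\zeta$, where $\zeta$ is standard Cauchy and $|\beta|,|\gamma|\le1/\kappa_2$.

Let $s$ be independent and uniform on $[-1,1]$. Conditioning on $(w,b)$, we see that the endpoints of $[sx/3,(sx+v)/3]$ are separated with probability at most
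$$\mathbb E\min\{1,|\beta+\gamma\zeta|\}\lesssim\log(e\kappa_2)/\kappa_2.$$
Fix a value of $s$ for which this bound holds. By (∗), one consecutive pair of the chain is separated with at most $1/J\le4\delta$ times this probability. ∎

### 3.6 Proof of Theorem 8

Suppose that a selected center $c$ lies in the $\ell$-th ball. Then $\Delta_c\ge\frac23\mathrm d(c_\ell,\mathcal X^+)$, so $2r_\ell\le\theta_0\Delta_c/K$. Step 1 therefore deletes all data in that ball, and at most $M^-$ centers are selected. The centers do not depend on $\Phi$.

Fix a center $c$. Put $\tau=\Delta_c/40$ and $\gamma=\tau/(2\lambda)$, and note that $\delta\le\Delta_c\le2R$. Consider the events
$$A=\{-2\tau<\langle w,c\rangle+b\le-\tau\},\qquad\Omega=\{|\langle w,c\rangle|\le\lambda/2\}.$$
By (2), $\langle w,x\rangle$ is $\alpha$-stable with scale between $\|x\|$ and $K\|x\|$. Lemma 11(1) gives $\mathbb P(\Omega^c)\le3/\sqrt{3600}=0.05$. Moreover, $\mathbb P(A\mid w)\le\gamma$, with equality on $\Omega$. Hence $0.95\gamma\le\mathbb P(A)\le\gamma$.

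Let $x^+\in\mathcal X^+$. The density bound in Lemma 11(1) gives
$$\mathbb P(\langle w,x^+-c\rangle>2\tau)\ge\tfrac12-2\tau/\Delta_c=0.45.$$
On $A$, this event switches the neuron on at $x^+$. Intersecting with $\Omega$, we obtain
$$\mathbb P(\langle w,x^+\rangle+b>0\mid A)\ge0.4.\tag{6}$$

Now let $\|x^--c\|\le\theta_0\Delta_c/K$. On $A$, the neuron can be on at $x^-$ only if $\langle w,x^--c\rangle>\tau$. By symmetry and Lemma 11(1), this has probability at most $\frac32\sqrt{40\theta_0}=0.1$. Hence
$$\mathbb P(\langle w,x^-\rangle+b>0\mid A)\le0.1/0.95<0.11.\tag{7}$$

Extend $(w_i,b_i)$ to an infinite independent sequence. The first $k$ terms that fall in $A$ are independent samples from the law conditioned on $A$. Since $\gamma\gtrsim\delta/(KR)$, the hypothesis on $n$ gives $n\,\mathbb P(A)\ge2k$. By Chernoff's inequality, these $k$ terms occur among the first $n$, except with probability $e^{-k/4}\le\eta/(2M^-)$.

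The events $\{(w,b):\langle w,x\rangle+b>0\}$, indexed by the data points $x$, have VC dimension $V$. Apply Lemma 12(1) to the $k$ samples, and use (6) and (7). Except with probability $\eta/(2M^-)$, the sum $\sum_{i\in I_c}\Phi_i(x)$ is at least $0.3k$ on $\mathcal X^+$ and at most $0.21k$ on the points deleted with $c$. Then $\hat\varphi_c\circ\Phi$ fires on all of these deleted points and nowhere on $\mathcal X^+$. A union bound over the centers completes the proof. ∎

### 3.7 Proof of Proposition 10

Take $(z,v)$ from Lemma 16, and put $x^-=\theta z$ and $x^+=\theta z+3v/4$. Then $1/2\le\|x^+\|\le1$. Definition 13 with $t=3/(4\theta)$ shows that every hyperplane separates this pair with probability at most $p=96/(\theta h)$.

If $p\ge1$, one pair suffices, since at least one neuron is needed. Otherwise Lemma 12(2) provides $T\simeq d\,p^{-1}\log(e/p)\lesssim d^2$ pairs of which no hyperplane separates more than $2pT$. Distinguishing all of them requires at least $1/(2p)=\theta h/192$ hyperplanes. In either case, add $0$ to $\mathcal X^-$. ∎

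## 4 Examples

### 4.1 The Spaces $\ell_q^d$

For $1\le q\le2$ we have $\kappa_q=1$, so $1\le h\le2$. The value $\kappa_2=d^{1/q-1/2}$ is classical.

For $q\ge2$, let $z$ be uniform on $[-d^{-1/q},d^{-1/q}]^d$, and let $v$ be an independent uniformly chosen coordinate vector. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball, 1986). The density of $\langle w,z\rangle$ is therefore at most $d^{1/q}/\|w\|_2$. Since $\mathbb E|\langle w,v\rangle|\le\|w\|_2/\sqrt d$, the pair is $d^{1/q-1/2}$-evasive. By (5),
$$d^{1/2-1/q}\lesssim h\le2\kappa\le2\kappa_2\le2d^{1/2-1/q}.$$
In particular, $\ell_\infty^d$ attains the upper bound in Theorem 6.

### 4.2 Schatten Norms

Comparison with the Frobenius norm gives $h\le2\kappa_2\le2m^{|1/2-1/q|}$. For $q\ge2$, the pair from Section 4.1 placed on the diagonal gives the matching lower bound.

Let $1\le q\le2$, and put $z_0=(g_1g_2^\top+g_3g_4^\top)/(4m)$, where the $g_i$ are independent standard Gaussian vectors. Then $\mathbb E\|z_0\|\le1/2$, so $\mathbb P(z_0\in B)\ge1/2$.

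Fix a matrix $w\ne0$ with singular values $\sigma_j$. Given $g_2$ and $g_4$, the variable $4m\langle w,z_0\rangle$ is Gaussian with variance $Q=\sum_j\sigma_j^2\chi_j$, where each $\chi_j$ is chi-squared with two degrees of freedom. Convexity gives
$$\mathbb E\,Q^{-1/2}\le\|w\|_F^{-1}\,\mathbb E\,\chi_1^{-1/2}\lesssim\|w\|_F^{-1}.$$
Let $z$ be $z_0$ conditioned to lie in $B$. The density of $\langle w,z\rangle$ is then $\lesssim m/\|w\|_F$.

Let $v=m^{-1/q}O$, where $O$ is an independent Haar-distributed orthogonal matrix. Then $v\in S$ and $\mathbb E|\langle w,v\rangle|\le m^{-1/q-1/2}\|w\|_F$. By (5), $h\gtrsim m^{1/q-1/2}$. For the nuclear norm, the corresponding bound on $L_1$-distortion is due to Pisier (1978).

### 4.3 The Earth Mover's Norm

Let $m\ge2$, and let $X$ consist of the real functions on the $m\times m$ grid that sum to zero. The norm is the least cost of transporting the positive part to the negative part. This space embeds linearly into $\ell_1$ with distortion $\mathcal O(\log m)$ (Charikar, 2002; Indyk and Thaper, 2003; Naor and Schechtman, 2007). Hence $h\lesssim\log m$. Algorithm 1 applies with Cauchy weights and $K\lesssim\log m$.

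Now take $s\simeq m^2$ disjoint pairs of adjacent pixels, with values $t_i$ and $-t_i$ on the $i$-th pair. The transport cost is exactly $\sum_i|t_i|$, so $X$ contains $\ell_1^s$. Together with John's theorem this gives $\kappa_2\simeq m$.

By Proposition 7, a centered Gaussian first layer needs width $\gtrsim m/(\delta\log m)$ to separate its worst pair with constant probability. With the Cauchy weights, width $\mathcal O(\delta^{-1}\log m)$ suffices for each pair.

### 4.4 A Norm for Which Hyperplanes Beat Embeddings

For $m\ge2$, equip the $m\times m$ matrices with $\|x\|=\max_i\sum_j|x_{ij}|$. We show that
$$\kappa\simeq m\qquad\text{and}\qquad h\simeq m/\log m.$$
These spaces attain the lower bound in Theorem 6.

**The distortion.** John's theorem gives $\kappa\le\kappa_2\le m$. For the converse we use test matrices in the style of Kwapień and Schütt (1989). Let $x$ have one entry $\pm1$ in each row, with independent uniform positions and signs. Let $v$ vanish outside one uniformly chosen row, whose entries are independent and uniform on $\{\pm1/m\}$. Both matrices lie in $S$.

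Fix a matrix $a$, and let $s_i$ be the squared Euclidean norm of its $i$-th row. Jensen's inequality gives
$$\mathbb E|\langle a,v\rangle|^{1/2}\le m^{-3/2}\sum_is_i^{1/4}.$$
Let $Y_i$ be the square of the entry of $a$ that $x$ selects in row $i$. The $Y_i$ are independent, with $0\le Y_i\le s_i$ and $\mathbb EY_i=s_i/m$. By convexity, $\mathbb Ee^{-tY_i}\le1-(1-e^{-ts_i})/m$ for $t>0$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, it follows that
$$1-\mathbb Ee^{-t\sum_iY_i}\ge\frac1{2m}\sum_i(1-e^{-ts_i}).$$
Integrating against $t^{-5/4}dt$ and using Khintchine's inequality, we get
$$\mathbb E|\langle a,x\rangle|^{1/2}\gtrsim\mathbb E\Big(\sum_iY_i\Big)^{1/4}\ge\frac1{2m}\sum_is_i^{1/4}.$$
Thus $\mathbb E|\langle a,v\rangle|^{1/2}\lesssim m^{-1/2}\,\mathbb E|\langle a,x\rangle|^{1/2}$ for every $a$. Summing over the vectors in (2), with $\alpha=1/2$, yields $1\lesssim(K/m)^{1/2}$. Hence $\kappa\gtrsim m$.

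**The index.** Let $w$ have independent standard Cauchy entries, and let $b$ be independent and uniform on $[-16m,16m]$. Fix distinct $x,y\in B$, and choose a row in which their $\ell_1$-distance equals $\Delta=\|x-y\|$. Write
$$\langle w,x\rangle=A+A',\qquad\langle w,y-x\rangle=D+D',$$
where $A$ and $D$ are the contributions of that row. Define
$$\Omega=\{|A|\le8m,\ |A+D|\le8m\},\qquad\Omega'=\{|A'|\le8m,\ |A'+D'|\le8m\}.$$

A standard Cauchy variable satisfies $1/(2t)\le\mathbb P(|\zeta|>t)\le1/t$ for $t\ge1$. The variables $A$ and $A+D$ have scale at most $1$, so $\mathbb P(\Omega^c)\le1/(4m)$. The variable $D$ has scale $\Delta$, and therefore
$$\mathbb E\big[|D|\mathbb 1_\Omega\big]\ge\int_\Delta^{m\Delta}\Big(\frac{\Delta}{2t}-\frac1{4m}\Big)dt\ge\frac\Delta4\log m.$$

The variables $A'$ and $A'+D'$ have scale at most $m$, so $\mathbb P(\Omega')\ge3/4$. The pair $(A',D')$ is symmetric and independent of $(A,D)$. Given $(A,D)$, the event $\Omega'\cap\{DD'\ge0\}$ thus has probability at least $1/4$.

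On this event and $\Omega$, both $\langle w,x\rangle$ and $\langle w,y\rangle$ lie in the range of $b$, and they differ by at least $|D|$. The separation probability is therefore at least
$$\frac1{32m}\cdot\frac14\cdot\frac\Delta4\log m=\frac{\Delta\log m}{512\,m}.$$
Theorem 4 gives $h\lesssim m/\log m$, and the lower bound in Theorem 6 gives the reverse inequality.

## 5 Conclusion

The cost of measuring separation in a general norm is the hyperplane index. It determines the best separation probability up to absolute constants. For data sets of at least polynomial size, it determines the worst-case first-layer width of trained threshold networks up to a factor $\log N$. The architecture and the uniform bias of Dirksen, Finke and Genzel can be kept in every norm, provided the Gaussian weights are replaced by stable ones.

Three points remain open. We have not determined the exact dependence on $N$ for a given norm. Theorem 8 is stated in terms of distortion, which can exceed the index by a logarithm. Finally, our algorithms take the vectors $a_j$ as input, and we do not know how to find good ones efficiently for an arbitrary norm.
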